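# How Much of the Interference Network Does Thompson Sampling Recover?

Claude

*Autonomous unpublished manuscript*

## Abstract

Thompson sampling under unknown interference produces a treatment policy and an estimate of the interference network. Its existing guarantees concern only the policy. We determine the accuracy of the network estimate for homogeneous additive spillovers, an Erdős–Rényi prior, and one treatment per round. On sparse networks with $n$ units and mean degree at least $(\log n)^8$, the fraction of edges missed after $T=n^a$ rounds, $a>1$, converges to
$$\frac{\log n}{\log T}=\frac1a .$$
The limit is the same for all such edge densities and every signal-to-noise ratio, whether or not the spillover effect is known. Recovering 90% of the edges therefore takes $n^{10+o(1)}$ rounds, although treating the units in turn recovers all of them in $O(n\log n)$ rounds. We also find the exact limit for dense networks and show that exact recovery takes superpolynomial time. On sparse networks the shortfall is cheap to repair: a short uniform phase raises the F1 score to $1-o(1)$ and multiplies Bayesian regret by only $1+o(1)$.

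## 1 Introduction

When treatments spill over between units, an experimenter often wants to know both whom to treat and who affects whom. The second question matters after the experiment ends, because estimates of indirect and total effects are computed from the interference network.

Gleich, Laber and Volfovsky (2026) propose to answer both questions with one algorithm. They run Thompson sampling on a joint posterior over the network and the reward parameters, and report the thresholded posterior mean as the network estimate. They bound the regret of exact posterior sampling and assess the network estimate by simulation. This leaves a natural question: how much of the network does such an experiment reveal?

A short calculation suggests an answer. The best unit to treat has a degree about $\sqrt{2\log n}$ prior standard deviations above the mean. Suppose a fraction $v$ of the variance of a typical degree remains unexplained. A posterior sample then ranks that unit first with probability roughly $n^{-1/v}$. The unit stops receiving treatment when this probability falls to $1/T$, which gives $v=\log n/\log T$.

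This calculation ignores that each edge has two endpoints. A unit's variance also falls when other units are treated, so the algorithm could overshoot, and it could do so unevenly. We prove that almost all units advance together and that the prediction is exact on sparse networks. We obtain four results.

1. **An exact recovery law.** On sparse networks at horizon $T=n^{a+o(1)}$, the normalized squared error tends to $1/a$, precision tends to $1$, and recall tends to $1-1/a$. We also find the number of treatments of a typical unit to second order.
2. **Dense networks.** At fixed edge density, overshoot does occur. The limiting error is an explicit function of $a$ with plateaus, and it stays within a constant factor of $1/a$.
3. **A lower bound for exact recovery.** At edge density $\rho$, no estimator recovers the network from fewer than $\exp(c\sqrt{n\rho\log n})$ rounds of Thompson sampling.
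4. **A repair at negligible cost.** On sparse networks, a vanishing relative increase in regret suffices to recover almost all edges.

Section 2 reviews related work. Sections 3 and 4 describe the model and its posterior. Section 5 states the results, and Section 6 concludes. Proofs are in the appendices.

## 2 Background and Related Work

**Adaptive experimentation under interference.** Agarwal et al. (2024), Wang et al. (2026) and Gleich et al. (2026) prove regret bounds when the network is unknown. The last paper also proves exact recovery for an explore-then-commit variant, which treats each unit in isolation before Thompson sampling begins. Carpentier and Valko (2016) study the search for the most influential node of an unknown graph. Zhang and Wang (2024) study the trade-off between regret and effect estimation for a given exposure mapping. None of these works determines how accurately Thompson sampling estimates the network.

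**What bandit algorithms learn.** Low regret is known to conflict with fast identification (Bubeck et al., 2009; Russo, 2016). For a fixed number of independent Gaussian arms, Fan and Glynn (2022) and Han (2026) show that Thompson sampling pulls an arm with gap $\Delta$ about $2\sigma^2\log T/\Delta^2$ times. The arm's posterior variance is then about $\Delta^2/(2\log T)$. This is the closest precedent for the calculation in Section 1. Those theorems fix the instance and let $T\to\infty$. Here the number of arms grows polynomially with $T$, and every two arms share an unknown parameter.

Singhvi et al. (2026) compute the limiting posterior error in Gaussian linear bandits whose horizon is proportional to the dimension. In their model the limit is the same for all policies. In ours it depends strongly on the policy.

**Support recovery.** For a fixed design, the threshold for recovering almost all of a sparse Gaussian signal is known, as is the width of the transition (Butucea et al., 2018). We show that Thompson sampling remains inside this transition window at every horizon $n^a$ with $a>1$.

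## 3 Model

**Setup.** The network $\mathbf A$ is undirected on $n$ units. Its entries $A_e$, indexed by pairs $e=\{j,k\}$, are independent $\mathrm{Bern}(\rho)$ variables, where $\rho$ may depend on $n$. Write $D_j$ for the degree of unit $j$ and $\Delta=\max_jD_j$. In round $t$ the experimenter treats one unit $J_t$. This is the budget $B=1$ used in the lower bound of Gleich et al. (2026).

**Outcome model.** With $Z_{t,i}=\mathbf 1\{J_t=i\}$, the experimenter observes
$$r_{t,i}=\mu Z_{t,i}+\gamma\sum_jA_{ij}Z_{t,j}+\varepsilon_{t,i},\qquad i=1,\dots,n.$$
Outcomes are scaled so that the $\varepsilon_{t,i}$ are independent $N(0,1)$. The direct effect $\mu\ge0$ is known. The spillover effect $\gamma$ is independent of $\mathbf A$ and has an arbitrary fixed prior on an interval $[\gamma_0,\gamma_1]\subset(0,\infty)$. We call $\gamma$ *known* if this prior is a point mass.

**Policy and regret.** Let $\mathcal F_t$ be the history after $t$ rounds. In round $t$, Thompson sampling draws $(\mathbf A^{(t)},\gamma^{(t)})$ from the posterior given $\mathcal F_{t-1}$. It then treats a unit of maximum degree in $\mathbf A^{(t)}$, with any tie-breaking rule. Its Bayesian regret is
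$$\operatorname{BayesReg}_T=\sum_{t\le T}\mathbb E[\gamma(\Delta-D_{J_t})].$$
All probabilities include the prior.

**Network recovery.** Let $\bar P_e=\mathbb P(A_e=1\mid\mathcal F_T)$ and $\hat A_e=\mathbf 1\{\bar P_e>1/2\}$. The normalized error is
$$\operatorname{Err}_T=\frac{\sum_e(A_e-\bar P_e)^2}{\binom n2\rho(1-\rho)} .$$
*Precision* is the fraction of edges of $\hat{\mathbf A}$ that lie in $\mathbf A$. *Recall* is the fraction of edges of $\mathbf A$ that lie in $\hat{\mathbf A}$. The F1 score is their harmonic mean.

**Assumption 1.** $\rho\le1/2$ and $n\rho\ge(\log n)^8$.

**Assumption 2.** $\log T/\log n\to a\in(1,\infty)$ as $n\to\infty$.

Throughout, $\Phi$ is the standard normal distribution function, $\bar\Phi=1-\Phi$, and
$$\lambda=\log n,\qquad \ell=\log\frac{1-\rho}{\rho},\qquad \kappa=\frac{\gamma^2}{2},\qquad \bar d=(n-1)\rho,\qquad d=\bar d(1-\rho).$$
Thus $\bar d$ and $d$ are the prior mean and variance of a degree.

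## 4 The Posterior Under Single-Unit Treatments

Let $N_j(t)$ be the number of times unit $j$ is treated in the first $t$ rounds. Treating one endpoint of a pair $e=\{j,k\}$ produces an observation $\gamma A_e+N(0,1)$ at the other endpoint. We regard these observations as read in order from a pre-generated *tape* $X_{e,1},X_{e,2},\dots$. After $t$ rounds, $m_e(t)=N_j(t)+N_k(t)$ entries have been read.

Given $\mathcal F_t$ and a value $\gamma'$ of the spillover effect, the edges are independent. A pair with $m$ observations has log-odds
$$\Lambda_e^{\gamma'}(m)=-\ell+\gamma'\sum_{i\le m}X_{e,i}-\tfrac12\gamma'^2m .\tag{1}$$
Let $P_e^{\gamma'}(m)$ be the corresponding probability. Let $M_j^{\gamma'}(t)$ and $V_j^{\gamma'}(t)$ be the conditional mean and variance of $D_j$. We omit the superscript when $\gamma'$ is the true value.

When $\gamma$ is known, this independence makes a single edge-wise Gibbs sweep an exact posterior draw. Our results then apply directly to Algorithm 1 of Gleich et al. (2026), with any positive number of sweeps.

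The fraction of an edge's variance that remains after $m$ observations is
$$\varphi(m)=\frac{\mathbb E[P_e(m)(1-P_e(m))\mid\gamma]}{\rho(1-\rho)} .$$
Since $P_e(m)$ is a martingale with nondegenerate increments and limit $A_e$, the function $\varphi$ decreases strictly from $\varphi(0)=1$ to $0$.

## 5 Theoretical Guarantees

### 5.1 Sparse Networks

**Theorem 1 (Recovery law).** *Suppose Assumptions 1 and 2 hold and $\rho\to0$. Then, in probability,*
$$\operatorname{Err}_T\to\frac1a,\qquad \text{precision}\to1,\qquad \text{recall}\to1-\frac1a,\qquad \mathrm{F1}\to\frac{2a-2}{2a-1}.$$
*Moreover, for every $\epsilon>0$, all but $o_{\mathbb P}(n)$ units satisfy*
$$\Big|\gamma^2N_j(T)-\ell-\sqrt{2\ell}\;\bar\Phi^{-1}(1/a)\Big|\le\epsilon\sqrt\ell .\tag{2}$$

The posterior mean minimizes expected squared error. Hence every estimator based on the same data has expected normalized error at least $1/a-o(1)$.

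The missing edges affect downstream estimates. The total treatment effect in this model is $\mu+\gamma n^{-1}\sum_jD_j$. Substituting $\hat{\mathbf A}$ for $\mathbf A$ shrinks its spillover part by the factor $1-1/a$, even when the true $\gamma$ is used.

### 5.2 Dense Networks

At fixed density, one observation changes the variance of an edge by a constant factor, so the discreteness of treatments is visible in the limit.

**Theorem 2 (Dense limit).** *Suppose $\rho\in(0,1/2]$ is fixed, $\gamma$ is known, and Assumption 2 holds. Define the integer $m$ by $\varphi(2m+2)<1/a\le\varphi(2m)$, and put*
$$q=\min\Big\{1,\ \frac{\varphi(2m)-1/a}{\varphi(2m)-\varphi(2m+1)}\Big\}.$$
*Then $\operatorname{Err}_T$ converges in probability to*
$$E(a)=(1-q)^2\varphi(2m)+2q(1-q)\varphi(2m+1)+q^2\varphi(2m+2).$$
*This limit satisfies $4\bar\Phi(\gamma/2)^2/a\le E(a)\le1/a$.*

In particular, $E(a)\to1/a$ as $\gamma\to0$. Weak spillovers on dense networks give the same error as in Theorem 1.

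### 5.3 Lower Bound for Exact Recovery

**Theorem 3 (Exact recovery).** *Suppose Assumption 1 holds, $\gamma$ is known, and $T\le\exp(\sqrt{d\log n}/20)$. Then every estimator based on $T$ rounds of Thompson sampling equals $\mathbf A$ with probability $o(1)$.*

By comparison, the isolation phase of Gleich et al. (2026) recovers $\mathbf A$ with probability $1-o(1)$ in $O(n\log n)$ rounds.

### 5.4 Completing the Network

By (2), the horizon affects only the second-order term of a typical treatment count. Raising $T$ from $n^2$ to $n^{100}$ changes that count by a factor $1+o(1)$, yet it raises recall from $0.5$ to $0.99$. The experimenter can supply these few extra treatments directly.

**Theorem 4 (Regret and completion).** *Suppose Assumptions 1 and 2 hold. There are constants $c,C>0$, depending only on $\gamma_0,\gamma_1,a$, such that the following hold for large $n$.*

*(i) $\operatorname{BayesReg}_T\le Cn\lambda\sqrt{d\lambda}$. If $\rho\to0$, then also $\operatorname{BayesReg}_T\ge cn\ell\sqrt{d\lambda}$.*

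*(ii) Suppose $\rho\to0$, and after round $T$ treat every unit $\lceil\ell^{2/3}\rceil$ more times. Then the normalized error tends to $0$ and the F1 score tends to $1$ in probability. Bayesian regret is multiplied by at most $1+C\ell^{-1/3}$.*

For $\rho=n^{-\beta}$ with $0<\beta<1$, the two bounds in (i) match. Regret then has the same order for every $a>1$, while the limiting recall ranges over all of $(0,1)$.

## 6 Limitations and Conclusion

**Limitations.** We treat one unit per round, assume a common spillover effect, and require growing mean degree. Larger budgets and linear-in-means rewards make the edges dependent under the posterior, and our proofs do not cover them. In particular, we make no claim about the simulations of Gleich et al. (2026), which use larger budgets. Our results are asymptotic, and convergence may be slow because the relevant scales are logarithmic.

**Conclusion.** Thompson sampling stops exploring a unit once that unit is unlikely to be the best one. On a sparse random network this leaves a fraction $\log n/\log T$ of the edges undiscovered at polynomial horizons. An experimenter who needs the network should add a short uniform phase, which recovers almost all of it at vanishing relative cost.

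## Appendix A: Preliminary Lemmas

We write "w.h.p." for "with probability $1-o(1)$" and take $n$ large. Constants $c,C$ may change from line to line. We use four standard facts. In the first two, $S$ is a sum of independent centered variables bounded in absolute value by $b$, with total variance $V$.

- **Bernstein's inequality.** $\mathbb P(S\ge x)\le\exp\{-x^2/(2V+2bx/3)\}$ for $x>0$.
- **Moderate deviations** (Feller, 1943). If $b=1$, $V\to\infty$ and $0\le z=o(V^{1/6})$, then $\mathbb P(S\ge z\sqrt V)=(1+o(1))\bar\Phi(z)$.
- **Ville's inequality.** A nonnegative supermartingale $(Y_t)$ satisfies $\mathbb P(\sup_tY_t\ge x)\le\mathbb EY_0/x$.
- **The posterior sampling identity** (Russo and Van Roy, 2014). Given $\mathcal F_t$, the pair $(\mathbf A^{(t+1)},\gamma^{(t+1)})$ has the same law as $(\mathbf A,\gamma)$.

The location of the maximum degree is classical (Bollobás, 1980). We need a lower tail bound strong enough for a union bound over rounds. Put $z_0=\sqrt{2\lambda}$ and $h_\pm=\bar d+(z_0\pm2)\sqrt d$.

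**Lemma 1 (Maximum degree).** *Under Assumption 1, $\mathbb P(\Delta>h_+)\to0$. For $1\le z\le z_0$,*
$$\mathbb P\big(\Delta<\bar d+(z-1)\sqrt d\big)\le e^{-cn}+\exp\{-cn\bar\Phi(z)/\lambda\}.$$
*If Assumption 2 also holds, then w.h.p. every $\mathbf A^{(t)}$ with $t\le T$ has maximum degree at least $h_-$.*

*Proof.* By moderate deviations, $\mathbb P(\Delta>h_+)\le(1+o(1))n\bar\Phi(z_0+2)\to0$.

Fix a set $U$ of $s=\lfloor n/\lambda\rfloor$ units. Call a member *deficient* if it has fewer than $(s-1)\rho-\sqrt d$ neighbors in $U$. For any fixed $\lceil s/2\rceil$ members, the sum of their degrees within $U$ has independent terms bounded by $2$ and variance at most $2s^2\rho$. By Bernstein's inequality, they are all deficient with probability at most $e^{-cn}$. Since $2^s=e^{o(n)}$, at least $s/2$ members are not deficient, except with probability $e^{-cn}$.

The numbers of neighbors outside $U$ are independent $\mathrm{Bin}(n-s,\rho)$ variables, independent of the edges inside $U$. Each has variance $d(1-O(1/\lambda))$, so it exceeds its mean by $z\sqrt d$ with probability at least $c\bar\Phi(z)$. A non-deficient member for which this happens has degree at least $\bar d+(z-1)\sqrt d$. This proves the display.

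At $z=z_0-1$ we have $n\bar\Phi(z)\ge e^{\sqrt\lambda}$, so the bound is smaller than every power of $1/n$. Each $\mathbf A^{(t)}$ has the law of $\mathbf A$, and a union bound over $t$ gives the last claim. ∎

For the rest of this appendix, Assumptions 1 and 2 hold. Let $L=\lceil100(a+5)\lambda/\gamma_0^2\rceil$ and $\zeta=\lambda^2/(n\rho)$. Let $\mathcal E$ be the event that
$$\Big|\sum_{i\le m}(X_{e,i}-\gamma A_e)\Big|\le\frac{\gamma_0}{4}\max(m,L)\qquad\text{for all }e\text{ and }m.$$
Gaussian tail bounds and a union bound give $\mathbb P(\mathcal E^c\mid\gamma)\le n^{-a-6}$. Let $\pi_t$ be the posterior of $\gamma$ given $\mathcal F_t$. Let $\tau$ be the first time at which $\lceil n/\lambda\rceil$ distinct units have been treated.

**Lemma 2 (The spillover effect is learned early).**

*(a) On $\mathcal E$, for $|\gamma'-\gamma|\le\zeta$ and $m\ge L$, we have $|P_e^{\gamma'}(m)-A_e|\le n^{-5}$. Consequently $\varphi(L)=O(n^{-4})$.*

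*(b) On $\mathcal E$, for $|\gamma'-\gamma|\le\zeta$ and every $m$,*
$$P_e^{\gamma'}(m)=(1+O(\zeta\lambda))P_e(m)+O(n^{-5}),$$
*and the same holds for the complementary probabilities. Hence, whenever $M_j(t)\le2\bar d$,*
$$|M_j^{\gamma'}(t)-M_j(t)|+|V_j^{\gamma'}(t)-V_j(t)|=O(\lambda^3).$$

*(c) Under any policy, w.h.p. the following holds for all $\tau\le t\le2T$. The posterior $\pi_t$ puts mass at most $n^{-5}$ outside $[\gamma-\zeta,\gamma+\zeta]$, and a draw $\gamma^{(t+1)}$ from $\pi_t$ lies in this interval.*

*Proof.* For $m\ge L$, equation (1) gives $(2A_e-1)\Lambda_e^{\gamma'}(m)\ge\gamma^2m/5-\ell\ge5\lambda$ on $\mathcal E$. This proves (a).

For $m\le L$, equation (1) gives $|\Lambda_e^{\gamma'}(m)-\Lambda_e(m)|=O(\zeta\lambda)=o(1)$. Both $\log P$ and $\log(1-P)$ are 1-Lipschitz functions of the log-odds. Together with (a), this proves the first part of (b). The second part follows by summing over the pairs at $j$ and using $V_j\le M_j$.

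For (c), condition on $\gamma$. A pair that has not been observed is independent of the history. The first entries of the tapes, in the order in which they are read, are therefore i.i.d. with mean $\gamma\rho$ and bounded sub-Gaussian norm. At least $Q=\lceil n^2/(2\lambda)\rceil$ of them have been read by time $\tau$. Let $\hat\gamma$ be the average of the first $Q$, divided by $\rho$. Then
$$\mathbb P(\tau\le t,\ |\hat\gamma-\gamma|>\zeta/2)\le2e^{-cQ\rho^2\zeta^2}\le2e^{-c\lambda^3}.$$
On $\{\tau\le t\}$, the history determines $\hat\gamma$. The same bound therefore holds with $\gamma^{(t+1)}$ in place of $\gamma$. Markov's inequality, the triangle inequality and a union bound over $t$ finish the proof. ∎

The next lemma controls the dependence between the treatment counts and the tapes.

**Lemma 3 (Averaging along any allocation).** *Condition on $\gamma$. For $0\le m\le L$, let $\xi_e(m)\in[0,1]$ be a function of $A_e$ and the tape of $e$, the same for every $e$, with mean $\bar\xi(m)\le3\rho$. For $m>L$, use the value at $L$. Under any policy, w.h.p.,*
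$$\Big|\sum_{j\in U}\sum_{k\ne j}\big[\xi_{jk}(m_{jk}(t_j))-\bar\xi(m_{jk}(t_j))\big]\Big|\le\frac{|U|n\rho}{\lambda}$$
*for all sets $U$ with $|U|\ge n/\lambda$ and all times $(t_j)_{j\in U}$.*

*Proof.* List the treated units in order, omitting every treatment of a unit after its $L$th. The result is a word of length at most $nL$. At any time, a prefix of this word determines all the values $\min(m_e,L)$. The number of ways to choose a word, a set $U$, and one prefix for each $j\in U$ is at most
$$(n+1)^{nL}(nL+2)^n=e^{O(n\lambda^2)}.$$
Fix such a choice and group the terms of the sum by pair. The groups are independent, centered and bounded by $2$, with total variance at most $6|U|n\rho$. By Bernstein's inequality, the claimed bound fails with probability at most $2e^{-c|U|n\rho/\lambda^2}\le2e^{-cn\lambda^5}$. A union bound completes the proof. ∎

Define
$$f_t(m)=\frac1n\sum_{k=1}^n\varphi(m+N_k(t)),\qquad v(t)=\frac{\log n}{\log\max(t,n)} .$$
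The function $f_t(m)$ is nonincreasing in both $t$ and $m$.

Apply Lemma 3 to $\xi=P(1-P)$. Fewer than $n/\lambda$ units can ever have an inner sum above $n\rho/\lambda$, since they would form a set $U$ violating the lemma. The same holds for inner sums below $-n\rho/\lambda$. By Lemma 2(a), truncation at $L$ is negligible. Thus w.h.p. all but $2n/\lambda$ units satisfy
$$\big|V_j(t)/d-f_t(N_j(t))\big|\le C/\lambda\qquad\text{for all }t.\tag{3}$$

The next lemma is a precise form of the calculation in Section 1.

**Lemma 4 (Variance tracking).** *For every $\delta\in(0,1)$ there is a constant $K$ with the following property. With probability at least $1-\delta$, there is a set $G$ of at least $(1-\delta)n$ units such that every $j\in G$ satisfies*
$$f_t(N_j(t))\le v(t)+K/\sqrt\lambda\quad\text{for all }t\le T,\tag{U}$$
$$f_t(N_j(t))\ge v(t)-K/\sqrt\lambda\quad\text{whenever }t<T\text{ and }J_{t+1}=j.\tag{L}$$

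*Proof.* Put $R=3/\delta$, $K=12(R+3)$ and $\eta=K/\sqrt\lambda$. For $t\le T$ we have $1/(2a)\le v(t)\le1$.

**The set $G$.** Call unit $j$ *typical* if, for all $t$,
$$\mathbb E[(D_j-\bar d)^2\mid\mathcal F_t]\le R^2d\quad\text{and}\quad\mathbb E[(D_j-\bar d)^2\mid\mathcal F_t,\gamma]\le R^2d .$$
By Ville's inequality, a unit is atypical with probability at most $2/R^2$. With probability at least $1-\delta/2$, at most $\delta n/2$ units are atypical. A typical unit has $|M_j(t)-\bar d|\le R\sqrt d$ for all $t$.

Call round $t+1$ a *surprise* for $j$ if the degree of $j$ in $\mathbf A^{(t+1)}$ is at least $h_-$ and, with $\gamma'=\gamma^{(t+1)}$,
$$|M_j^{\gamma'}(t)-\bar d|\le2R\sqrt d,\qquad V_j^{\gamma'}(t)\le d\,(v(t)-\eta/2).$$
Given $\mathcal F_t$ and $\gamma'$, the sampled edges are independent. By Bernstein's inequality, a surprise has probability at most $e^{-I}$, where
$$I=\frac{(z_0-2R-2)^2}{2(v(t)-\eta/3)}\ge\frac{\big(\lambda-(2R+2)\sqrt{2\lambda}\big)(1+\eta/3)}{v(t)}\ge\log\max(t,n)+\sqrt\lambda .$$
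Summing over $t<T$, a given unit has a surprise with probability at most $(2+\log T)e^{-\sqrt\lambda}=o(1)$.

Let $G$ consist of the typical units that satisfy (3), have no surprise, and are not treated in the first $\min(\tau,T)$ rounds. Then $|G|\ge(1-\delta)n$ with probability at least $1-\delta/2-o(1)$.

We work on $\mathcal E$, on the high-probability events of Lemmas 1 and 2(c), and on two further events. With $p_j(s)=\mathbb P(J_{s+1}=j\mid\mathcal F_s)$, these are
$$\sup_s\mathbb P(\Delta>h_+\mid\mathcal F_s)\le\tfrac18,\qquad N_j(t)\ge\tfrac12\sum_{s<t}p_j(s)-2\lambda\ \ \text{for all }j,t.\tag{4}$$
Both hold w.h.p. by Ville's inequality. The first uses Lemma 1. The second uses the supermartingales $\exp\{\frac12\sum_{s<t}p_j(s)-N_j(t)\}$ and a union bound over $j$.

**Proof of (L).** Suppose $J_{t+1}=j\in G$. Then $t\ge\tau$, so $|\gamma^{(t+1)}-\gamma|\le\zeta$. The sampled degree of $j$ is at least $h_-$. If (L) failed, then (3), Lemma 2(b) and $\lambda^3=o(\sqrt d)$ would make round $t+1$ a surprise for $j$. This contradicts $j\in G$.

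**Proof of (U).** Suppose (U) fails for $j\in G$ at time $t$, and write $v=v(t)$. Then $v+\eta<1$, so $t>n$. By monotonicity, $f_s(N_j(s))>v+\eta$ for every $s<t$.

Fix $s<t$. We claim that a set of $\gamma'$ of $\pi_s$-mass at least $1/3$ satisfies
$$\mathbb P(\Delta>h_+\mid\mathcal F_s,\gamma')\le\tfrac12,\qquad|M_j^{\gamma'}(s)-\bar d|\le2R\sqrt d,\qquad V_j^{\gamma'}(s)\ge d\,(v+\eta/2).$$
By Markov's inequality and (4), the first condition fails on mass at most $1/4$. By typicality, so does the second. If $s\ge\tau$, the third fails on mass at most $n^{-5}$, by (3) and Lemma 2. If $s<\tau$, at most $n/\lambda$ pairs at $j$ have been observed. Then $V_j^{\gamma'}(s)\ge d(1-2/\lambda)$, and the third condition holds for every $\gamma'$. This proves the claim.

For such a $\gamma'$, consider two events in the sampled graph. The first is that the graph with $j$ deleted has maximum degree at most $h_+$. The second is that $j$ has degree at least $h_++2$. These events are independent, and together they force $J_{s+1}=j$.

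The first event has probability at least $1/2$. By moderate deviations, the second has probability at least $(1-o(1))\bar\Phi(z)$, where $z=(z_0+2R+3)/\sqrt{v+\eta/2}$. Now
$$\frac{z^2}{2}\le\frac{\big(\lambda+(2R+3)\sqrt{2\lambda}+O(1)\big)(1-\eta/3)}{v}\le\log t-2\sqrt\lambda .$$
Hence $p_j(s)\ge e^{\sqrt\lambda}/t$ for every $s<t$. By (4), $N_j(t)\ge L$. This gives $f_t(N_j(t))\le\varphi(L)=o(1)$, a contradiction. ∎

## Appendix B: Proof of Theorem 1

Given $\gamma$ and $A_e=1$, the variable $\Lambda_e(m)$ has law $N(\kappa m-\ell,\,2\kappa m)$. Also,
$$\varphi(m)=\mathbb E[1-P_e(m)\mid\gamma,A_e=1]/(1-\rho).$$
Since $\ell\to\infty$, it follows that
$$\varphi(m)=\bar\Phi\Big(\frac{\kappa m-\ell}{\sqrt{2\ell}}\Big)+o(1)\tag{5}$$
uniformly in $m$ and $\gamma$. Indeed, if the argument of $\bar\Phi$ tends to a finite $z$, then $\Lambda_e(m)/\sqrt{2\ell}$ converges in law to $N(z,1)$. Monotonicity extends the estimate to all $m$.

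Rescale the treatment counts by setting
$$y_j(t)=\frac{\kappa N_j(t)-\ell/2}{\sqrt{2\ell}},\qquad b=\tfrac12\bar\Phi^{-1}(1/a).$$
Each $y_j$ starts at $-\sqrt{\ell/8}\ge-\sqrt\lambda$ and increases in steps of size $o(1)$. By (5), $\varphi(N_j+N_k)=\bar\Phi(y_j+y_k)+o(1)$.

Fix $\epsilon>0$ and let $b'=b+\epsilon$. Take any $\delta\in(0,1/4)$ small enough that
$$\bar\Phi(2b+\epsilon)+\delta<1/a<(1-2\delta)\bar\Phi(2b-\epsilon).\tag{6}$$
We work on the event of Lemma 4. Call a round a *crossing* if it moves a unit of $G$ from below $b'$ to $b'$ or above.

**Lemma 5 (Few units run ahead).** *Fewer than $\delta n$ crossings occur by time $T$.*

*Proof.* Suppose otherwise, and consider only rounds $t+1$ up to and including the $\lceil\delta n\rceil$th crossing. Let $x(t)=\min_{k\in G}y_k(t)$, which is nondecreasing. At each such time $t$, at least $n/2$ units have $y_k(t)\in[x(t),b')$. We call them the *bulk*.

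Suppose $J_{t+1}=j\in G$, and let $i\in G$ attain $x(t)$. Subtracting (L) for $j$ from (U) for $i$ gives
$$\frac1n\sum_k\big[\varphi(N_i(t)+N_k(t))-\varphi(N_j(t)+N_k(t))\big]\le\frac{2K}{\sqrt\lambda}.\tag{7}$$
Every summand is nonnegative. The $k$th equals $\bar\Phi(x+y_k)-\bar\Phi(y_j+y_k)+o(1)$, with all quantities evaluated at time $t$.

Put $\alpha=\Phi(2b')/2$. Choose a constant $W$ so large that
$$\bar\Phi(-W/2)-\bar\Phi(2b')>\alpha\qquad\text{and}\qquad 4K/(\alpha W)<\delta .$$
Let $W'=W+|b'|+1$.

*Step 1: at a crossing, $x(t)\le b$.* The treated unit has $y_j(t)=b'-o(1)$. If $x(t)>b$, then $f_t(N_j(t))\le\bar\Phi(2b+\epsilon)+\delta+o(1)$. Since $v(t)\ge1/a-o(1)$, this contradicts (L) and (6).

*Step 2: at a crossing, $x(t)<-W'$.* Otherwise every bulk unit has $y_k\in[-W',b']$. By Step 1, its summand in (7) is at least $\bar\Phi(b+y_k)-\bar\Phi(b'+y_k)-o(1)$. This is bounded below by a positive constant, which contradicts (7).

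*Step 3: if $x(t)<-W'$ and $J_{t+1}=j\in G$, then $y_j(t)<-x(t)-W$.* Otherwise every bulk unit has $x+y_k\le-W-1$ and $y_j+y_k\ge-W$. Its summand is at least $\bar\Phi(-W-1)-\bar\Phi(-W)-o(1)$, which again contradicts (7).

*Step 4: counting crossings.* Divide $[-\sqrt\lambda,-W')$ into at most $2\sqrt\lambda/W+1$ intervals of length at most $W/2$. The times at which $x(t)$ lies in a given interval are consecutive, and we call them an *epoch*. By Step 2, every crossing belongs to an epoch.

Consider the last crossing of an epoch, made by unit $j$ in round $t+1$. Let $k$ be a unit that crossed earlier in the same epoch. Its most recent treatment also lies in this epoch, so Step 3 gives $x(t)+y_k(t)\le-W/2+o(1)$. We also have $y_j(t)+y_k(t)\ge2b'-o(1)$. The summand of $k$ in (7) is therefore at least $\alpha$.

It follows from (7) that each epoch contains at most $1+2Kn/(\alpha\sqrt\lambda)$ crossings. The total is at most
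$$\Big(\frac{2\sqrt\lambda}{W}+1\Big)\Big(1+\frac{2Kn}{\alpha\sqrt\lambda}\Big)=\Big(\frac{4K}{\alpha W}+o(1)\Big)n<\delta n,$$
a contradiction. ∎

We now prove the theorem.

**Treatment counts.** By Lemma 5, at least $(1-2\delta)n$ units of $G$ have $y_k(T)<b+\epsilon$. If some $j\in G$ had $y_j(T)\le b-2\epsilon$, then
$$f_T(N_j(T))\ge(1-2\delta)\bar\Phi(2b-\epsilon)-o(1),$$
which contradicts (U) and (6). So with probability at least $1-\delta$, all but $2\delta n$ units have $|y_j(T)-b|<2\epsilon$. Since $\epsilon$ and $\delta$ can be arbitrarily small, (2) follows. In particular, $\tau\le T$ w.h.p.

**Squared error.** Write $P_e=P_e(m_e(T))$ and $\Lambda_e=\Lambda_e(m_e(T))$. Apply Lemma 3 to $\xi=(A-P)^2$, with $U$ the set of all units. Together with Lemma 2(a), it gives
$$\frac{\sum_e(A_e-P_e)^2}{\binom n2\rho(1-\rho)}=\binom n2^{-1}\sum_e\varphi(m_e(T))+o_{\mathbb P}(1).\tag{8}$$
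By (2) and (5), the right side tends to $\bar\Phi(2b)=1/a$.

By Lemma 2, w.h.p. $\bar P_e=(1+o(1))P_e+O(n^{-5})$ uniformly in $e$. Since $\mathbb E\sum_eP_e=\binom n2\rho$, we obtain $\sum_e(\bar P_e-P_e)^2=o_{\mathbb P}(n^2\rho)$. The triangle inequality then gives $\operatorname{Err}_T\to1/a$.

**Precision and recall.** The same approximation shows that w.h.p., for every $e$,
$$\mathbf 1\{\Lambda_e>1\}\le\hat A_e\le\mathbf 1\{\Lambda_e>-1\}.$$
Apply Lemma 3 to $A_e\mathbf 1\{\Lambda_e(m)>\pm1\}$. When $(\kappa m-\ell)/\sqrt{2\ell}\to2b$, both functions have mean $\rho(\Phi(2b)+o(1))$. By (2), the number of true edges in $\hat{\mathbf A}$ is therefore $(1-1/a+o_{\mathbb P}(1))\binom n2\rho$.

For false edges, the identity $1-P=Pe^{-\Lambda}$ gives, conditionally on $\gamma$,
$$\mathbb E\big[(1-A_e)\mathbf 1\{\Lambda_e(m)>-1\}\big]=\rho\,\mathbb E\big[e^{-\Lambda_e(m)}\mathbf 1\{\Lambda_e(m)>-1\}\mid A_e=1\big].$$
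This is always at most $3\rho$. It is $O(\rho/\sqrt m)$ for $m\ge1$, because the conditional density of $\Lambda_e(m)$ is $O(1/\sqrt m)$. By Lemma 3 and (2), there are $o_{\mathbb P}(n^2\rho)$ false edges. Since $\mathbf A$ has $(1+o_{\mathbb P}(1))\binom n2\rho$ edges, the stated limits follow. ∎

## Appendix C: Proof of Theorem 2

Here $\varphi$ does not depend on $n$. Work on the event of Lemma 4.

**Units are treated in passes.** By (L), a treated unit $j\in G$ has $\varphi(N_j(t))\ge f_t(N_j(t))\ge1/(2a)$. All counts in $G$ are therefore bounded by a constant $m_0$ up to time $T$.

Let $x(t)=\min_{k\in G}N_k(t)$. If a treated unit $j\in G$ had $N_j(t)>x(t)$, then
$$f_t(x(t))-f_t(N_j(t))\ge(1-\delta)\min_{i\le2m_0}[\varphi(i)-\varphi(i+1)].$$
The right side is a positive constant, which contradicts (U) and (L). So within $G$ only units of minimal count are treated, and all counts in $G$ lie in $\{x(t),x(t)+1\}$.

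**The final pass.** Let $u(t)$ be the average count in $G$. For $u=x+w$ with $x$ an integer and $w\in[0,1)$, define
$$H(u)=(1-w)\varphi(2x)+w\varphi(2x+1).$$
Then $|f_t(x(t))-H(u(t))|\le\delta$. The function $H$ is strictly decreasing. It exceeds $1/a$ for $u<m+q$ and is below $1/a$ for $u>m+q$.

Applying (U) at time $T$ gives $H(u(T))\le1/a+\delta+o(1)$. For small $\delta$, some unit of $G$ has therefore been treated. Applying (L) at the last such treatment gives $H(u(T)-1/|G|)\ge1/a-\delta-o(1)$. Hence $u(T)$ is arbitrarily close to $m+q$ when $\delta$ is small and $n$ is large.

**The error.** Equation (8) does not require $\rho\to0$, and here $\bar P_e=P_e$. So $\operatorname{Err}_T$ is within $O(\delta)+o_{\mathbb P}(1)$ of
$$(1-w)^2\varphi(2x)+2w(1-w)\varphi(2x+1)+w^2\varphi(2x+2),\qquad x+w=u(T).$$
This expression is continuous in $u(T)$. Letting $\delta\to0$ gives the limit $E(a)$.

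**Bounds on the limit.** If $q<1$, then $E(a)\le H(m+q)=1/a$. If $q=1$, then $E(a)=\varphi(2m+2)<1/a$.

For the lower bound, let $g_0$ and $g_1$ be the densities of $N(0,1)$ and $N(\gamma,1)$. One further observation multiplies the posterior variance $P(1-P)$, in conditional expectation, by
$$\int\frac{g_0g_1}{Pg_1+(1-P)g_0}\ge\int\min(g_0,g_1)=2\bar\Phi(\gamma/2).$$
Thus $E(a)\ge\varphi(2m+2)\ge4\bar\Phi(\gamma/2)^2\varphi(2m)\ge4\bar\Phi(\gamma/2)^2/a$. ∎

## Appendix D: Proof of Theorem 3

Put $\Gamma=\sqrt{d\lambda}/10$, so that $T\le e^{\Gamma/2}$. With $g_0,g_1$ as in Appendix C, the optimal test of $A_e$ from $m$ observations has error probability
$$\omega(m)=\int\min\{\rho g_1^{\otimes m},(1-\rho)g_0^{\otimes m}\}.$$
For nonnegative numbers, $\min(xy,x'y')\ge\min(x,x')\min(y,y')$. This gives
$$\omega(m+1)\ge2\bar\Phi(\gamma/2)\,\omega(m),\qquad\omega(2m)\ge\omega(m)^2 .$$
Let $m_1$ be the least integer with $n\omega(m_1)\le\Gamma/10$. Since $n\omega(0)=n\rho>\Gamma/10$, we have $m_1\ge1$. Therefore
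$$n^2\omega(2m_1)\ge c\Gamma^2\to\infty.\tag{9}$$

**Most units receive at most $m_1$ treatments.** In this proof, pre-generate the outcome vector of each unit's first treatment, second treatment, and so on. Apply the optimal test to each pair at $j$, using only the first $m_1$ treatments of $j$. Let $\hat D_j$ be the number of edges found.

The number of errors is binomial with mean at most $\Gamma/10$. By the Chernoff bound,
$$\mathbb P(|\hat D_j-D_j|\ge\Gamma)\le(e/10)^\Gamma\le e^{-\Gamma}.$$
Once $N_j(t)\ge m_1$, the history determines $\hat D_j$. Apply the posterior sampling identity and a union bound, noting that $2nTe^{-\Gamma}\to0$. W.h.p., whenever $N_j(t)\ge m_1$ and $t<T$, both $D_j$ and the degree of $j$ in $\mathbf A^{(t+1)}$ differ from $\hat D_j$ by less than $\Gamma$.

Now apply Lemma 1 with $z=0.4\sqrt\lambda$. A sampled graph has maximum degree below $\bar d+3\Gamma$ with probability at most $e^{-cn}+\exp(-n^{0.9})$. Since $\log T\le\sqrt{n\lambda}$, w.h.p. this never happens.

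Call $j$ *ordinary* if $D_j\le\bar d+\Gamma$. On these events, an ordinary unit with $m_1$ treatments always has sampled degree below $\bar d+3\Gamma$, so it is not treated again.

**Some pair is misclassified.** Extend the experiment by treating each unit until it has at least $m_1$ treatments. Extra data cannot lower the optimal probability of exact recovery. The posterior is a product measure, so an optimal estimator applies the optimal test to each pair separately. W.h.p. every pair of ordinary units has exactly its $2m_1$ pre-generated observations.

The number of pairs misclassified from these $2m_1$ observations is binomial. Its mean tends to infinity by (9). Given an error at a pair, all other edges retain their prior law. By Chebyshev's inequality, both endpoints are then ordinary with probability $1-O(1/\lambda)$. By Markov's inequality, only an $o_{\mathbb P}(1)$ fraction of the errors involve a unit that is not ordinary. So w.h.p. the optimal estimator misclassifies a pair of ordinary units. ∎

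## Appendix E: Proof of Theorem 4

**Upper bound in (i).** Let $D_j^{(t)}$ be the degree of $j$ in $\mathbf A^{(t)}$. By the posterior sampling identity,
$$\operatorname{BayesReg}_T\le\gamma_1\sum_{t\le T}\mathbb E[\Delta-D_{J_t}]=\gamma_1\sum_{t\le T}\mathbb E\big[D^{(t)}_{J_t}-D_{J_t}\big].$$
Except with probability $O(n^{-a-6})$, the graph $\mathbf A$ has two properties in round $t$. First, by Bernstein's inequality, all its degrees lie within $C\sqrt{d\lambda}$ of $\bar d$. Second, on $\mathcal E$, a pair with at least $L$ observations is an edge exactly when their average exceeds $\gamma_0/2$. By the posterior sampling identity, $\mathbf A^{(t)}$ has these properties with the same probability.

The exceptional events contribute $O(Tn^{-a-5})=o(1)$ to the sum. Outside them, a round contributes zero if $N_{J_t}(t-1)\ge L$, and at most $2C\sqrt{d\lambda}$ otherwise. There are at most $nL$ rounds of the second kind. This proves the upper bound.

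**Lower bound in (i).** By Lemma 1, $\Delta\ge h_-$ w.h.p. By Chebyshev's and Markov's inequalities, all but $o_{\mathbb P}(n)$ units have degree at most $\bar d+\sqrt{d\lambda}$. By (2), all but $o_{\mathbb P}(n)$ units are treated at least $\ell/(2\gamma_1^2)$ times. Each treatment of a unit with both properties costs at least $c\sqrt{d\lambda}$. Regret is nonnegative, so the lower bound follows.

**Proof of (ii).** Bernstein's inequality gives $\mathbb E\Delta-\bar d\le C\sqrt{d\lambda}$. The added phase therefore has expected regret at most $Cn\ell^{2/3}\sqrt{d\lambda}$. By (i), this is at most $C\ell^{-1/3}\operatorname{BayesReg}_T$.

The added phase increases every $y_j$ by at least $c\ell^{1/6}$. By (2), $(\kappa m_e-\ell)/\sqrt{2\ell}\to\infty$ for all but $o_{\mathbb P}(n^2)$ pairs. Lemmas 2 and 3 hold under any policy, and the extended experiment lasts at most $2T$ rounds. The arguments for squared error, precision and recall in Appendix B therefore apply with $2b$ replaced by $+\infty$. They give limiting error $0$, precision $1$ and recall $1$. ∎
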